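# The value of prior information on the mean in minimax estimation of a normal variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance of a multivariate normal distribution is estimated under quadratic loss with $n$ residual degrees of freedom. The parameter is believed, but not known, to lie in a region that is closed under increasing the variance. A number $k$ is attached to the region through the sharpest upper confidence bound for the variance that does not use the residual sum of squares. It is shown, with constants free of the dimension, that exactly minimax estimators can reduce the risk by a nonvanishing fraction throughout the region if and only if $k/n$ stays away from zero. If $k/n\to\infty$, they asymptotically attain on the whole region the largest reduction possible at any single point. The exact order of the best reduction is obtained for sparse means with at most a tenth of their coordinates nonzero.

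## 1 Introduction

Suppose that we observe $X\sim N_p(\theta,\sigma^2I_p)$ and, independently, $S\sim\sigma^2\chi^2_n$, where $n,p\ge1$ and both $\theta$ and $\sigma^2$ are unknown. An estimator $\delta$ of $\sigma^2$ is judged by its risk $R(\theta,\sigma^2,\delta)=E(\delta/\sigma^2-1)^2$. The estimator $\delta_0=S/(n+2)$ is minimax with constant risk $R_0=2/(n+2)$. Hence $\delta$ is minimax exactly when its relative gain
$$G(\theta,\sigma^2,\delta)=1-R(\theta,\sigma^2,\delta)/R_0$$
is nonnegative everywhere.

Stein (1964) improved on $\delta_0$ by $\min\{\delta_0,(S+\|X\|^2)/(n+p+2)\}$, and smooth improvements were found by Brewster and Zidek (1974) and Strawderman (1974). Maruyama (1998) stressed that these estimators rest on the prior guess that $\theta$ is near $0$, and that one wants a substantial gain when the guess is right. He constructed smooth minimax estimators with a positive gain at $\theta=0$. Further estimators of the form $\phi(\|X\|^2/S)S$ are due to Maruyama and Strawderman (2006) and, under entropy loss, Maruyama (2026). The size of the gain was studied by Rukhin (1987, 1992). Gelfand and Dey (1988) treated nested linear submodels, and Oono and Shinozaki (2004) treated the pooling of small factorial effects.

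The prior guess is often of another kind: $\theta$ may be sparse, or lie on a curved surface, or have bounded coordinates. For estimating the mean, George (1986) combined several guesses through a pointwise inequality for an unbiased estimate of risk. That method is not available for the variance, because for each fixed value of $X$ the estimator $\delta_0$ is admissible in the problem based on $S$.

In this paper we determine which guesses allow a substantial gain. By a *region* we mean a nonempty set $\Omega\subset\mathbb R^p\times(0,\infty)$ such that $(\theta,\sigma^2)\in\Omega$ implies $(\theta,v)\in\Omega$ for all $v\ge\sigma^2$. Examples are $\{\|\theta\|^2/\sigma^2\le\lambda\}$ and $\Theta\times(0,\infty)$ for any nonempty $\Theta\subset\mathbb R^p$. We identify the latter with $\Theta$. The value of the guess $\Omega$ is
$$\Gamma_n(\Omega)=\sup_{\delta\text{ minimax}}\ \inf_{(\theta,\sigma^2)\in\Omega}G(\theta,\sigma^2,\delta).$$
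The supremum is over all minimax estimators, equivariant or not.

Let $\varepsilon(\Omega)\in(0,\infty]$ be the infimum of those $\varepsilon>0$ for which some statistic $U=U(X)\in[0,\infty]$ satisfies
$$P_{\theta,\sigma^2}(U\le\sigma^2)\le\tfrac1{10}\ \text{ everywhere},\qquad P_{\theta,\sigma^2}(U\le e^{\varepsilon}\sigma^2)\ge\tfrac9{10}\ \text{ on }\Omega. \tag{1.1}$$
Thus $U$ is an upper confidence bound that is always valid, and is accurate when the guess is right. Put $k=k(\Omega)=\varepsilon(\Omega)^{-2}$. For a proper linear subspace $k$ is of the order of the codimension, so $k$ counts the degrees of freedom supplied by $\Omega$.

Our main result (Theorem 2.1) is that, for absolute constants $c,C>0$, all $n,p$ and all regions,
$$c\,\frac{k}{n+k}\ \le\ \Gamma_n(\Omega)\ \le\ C\Big(\frac{k}{n+k}\Big)^{1/5}. \tag{1.2}$$
Along any sequence of problems, therefore, $\Gamma_n(\Omega)\to0$ if and only if $k/n\to0$. The two powers in (1.2) cannot be made equal. The lower bound has the right order for sparse means, while the exponent in the upper bound cannot exceed $1/2$. We do not determine the best such exponent.

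When $k/n\to\infty$ we also find the sharp asymptotic value of $\Gamma_n(\Omega)$, which does not depend on $\Omega$ (Theorem 2.2). As applications, we show that $\Gamma_n(\Theta)>0$ exactly for porous $\Theta$ (Proposition 2.1). We also obtain the exact order of $\Gamma_n$ for $s$-sparse means with $s\le p/10$, attained without knowledge of $s$ (Theorem 2.3).

## 2 Main results

We begin by constructing the estimators. The bound $U$ may fail badly with probability $1/10$, whereas minimaxity allows no excess risk at any parameter value. We therefore turn $U$ into a statistic $V$ that is close to $\sigma^2$ *conditionally on* $V\le\sigma^2$, however rare that event is.

Throughout, $c,C$ denote positive absolute constants that may change from line to line. We write $\xi\sim N_p(0,I_p)$, $\Phi$ for the standard normal distribution function, and $d(x,A)$ for Euclidean distance. Three known facts will be used. With $y=\delta_0/\sigma^2$, for smooth $g$ of at most polynomial growth together with $yg'$, Borel $A\subset\mathbb R^p$ and $r>0$,
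$$E[(y-1)g(y)]=R_0\,E[yg'(y)-g(y)], \tag{2.1}$$
$$P(d(X,A)<r\sigma)\ge\Phi\big(\Phi^{-1}(P(X\in A))+r\big), \tag{2.2}$$
$$E\exp\{d(X,A)^2/(4\sigma^2)\}\le1/P(X\in A). \tag{2.3}$$
They are the chi square identity, the Gaussian isoperimetric inequality (Borell 1975), and an inequality of Maurey (1991).

The ratio $\Phi(z+1)/\Phi(z)$ is decreasing and exceeds $1$. So (2.2) gives, for any 1-Lipschitz function $D=D(X)$ and $0<\eta<1$,
$$P(D<r\sigma)\le1-\eta\quad\Longrightarrow\quad P(D<r\sigma)\le M_\eta\,P\big(r\sigma\le D<(r+1)\sigma\big), \tag{2.4}$$
where $M_\eta$ depends only on $\eta$.

The first step reduces error probabilities by adding artificial noise and averaging it out. Adding noise is familiar from Cook and Stefanski (1994). The Hölder bound in the proof is the Gaussian case of the Harnack inequality of Wang (1997).

**Lemma 2.1.** *Let $\Omega$ be a region and let $T_v:\mathbb R^p\to[0,1]$, $v>0$, be Borel functions, nondecreasing in $v$, with $E_{\theta,v}T_v(X)\ge m>0$ for $(\theta,v)\in\Omega$. For $K\ge1$ put $\mu=(m/2)^{5/4}$, $f_{u,w}(x)=E\,T_{u+w}(x+\sqrt w\,\xi)$ and*
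$$B_u=\{x:\ f_{u,w}(x)\ge\mu\ \text{ for all }w\in2^{\mathbb Z}\text{ with }w\ge8Ku\},\qquad u>0 .$$
*Then the sets $B_u$ are closed and increase with $u$, and $P_{\theta,u}(X\in B_u)\ge1-2^{1-K}$ for $(\theta,u)\in\Omega$.*

*Proof.* The first two assertions are immediate. Fix $(\theta,u)\in\Omega$ and $w\ge8Ku$, and put $f=f_{u,w}$ and $A=\{f<\mu\}$. Hölder's inequality with exponents $5/4$ and $5$, applied to the Gaussian likelihood ratio, gives
$$f(x)\le f(z)^{4/5}\exp(2\|x-z\|^2/w).$$
Suppose $A\neq\emptyset$. Since $(\theta,u+w)\in\Omega$, Jensen's inequality and (2.3) give
$$m\le E_{\theta,u}f(X)\le\frac m2E_{\theta,u}\exp\{2d(X,A)^2/w\}\le\frac m2P_{\theta,u}(X\in A)^{-8u/w}.$$
Hence $P_{\theta,u}(X\in A)\le2^{-w/(8u)}$. The sum over the permitted $w$ is at most $\sum_{j\ge0}2^{-K2^j}\le2^{1-K}$. $\square$

**Lemma 2.2.** *Let $\Omega$ be a region, $\varepsilon(\Omega)<\varepsilon<\infty$, $\kappa=288(e^\varepsilon-1)$, and let $K\ge7$ be an integer. There is a function $V:\mathbb R^p\to[0,\infty)$ such that $\sqrt{V/\kappa}$ is 1-Lipschitz and*

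(a) $P(V\le\sigma^2)\ge1-2^{1-K}$ *on $\Omega$;*

(b) $E(1-V/\sigma^2)_+^2\le h^2\,P(V\le\sigma^2)$ *everywhere, where $h=C_0K\kappa$ and $C_0\ge1$ is absolute;*

(c) $P(V<\sigma^2/(K\kappa))\le1/2$ *everywhere, provided that $\varepsilon\ge1$.*

*Proof.* Take $U$ satisfying (1.1), and apply Lemma 2.1 to $T_v=1\{U\le e^\varepsilon v\}$ with $m=0.9$, so that $\mu>0.36$. Define
$$V(x)=\inf_{u>0}\{u+\kappa\,d(x,B_u)^2\}. \tag{2.5}$$
Some $B_u$ is nonempty, so $V$ is finite. The function $\sqrt{V/\kappa}$ is an infimum of 1-Lipschitz functions. Part (a) holds because $V\le\sigma^2$ on $B_{\sigma^2}$.

We claim that, for every $(\theta,\sigma^2)$,
$$P\Big(d(X,B_u)\le2\sqrt{(\sigma^2-u)/\kappa}\Big)\le\frac12\qquad\text{if }\ \sigma^2-u\ge K\kappa u/9. \tag{2.6}$$
Choose $w\in2^{\mathbb Z}$ with $(\sigma^2-u)/4<(e^\varepsilon-1)w\le(\sigma^2-u)/2$. Then $w>8Ku$ and $e^\varepsilon(u+w)\le\sigma^2+w$, so that
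$$E f_{u,w}(X)=P_{\theta,\sigma^2+w}\big(U\le e^\varepsilon(u+w)\big)\le1/10 .$$
The radius in (2.6) is less than $\sqrt w/4$, and $f_{u,w}$ is Lipschitz with constant $(2\pi w)^{-1/2}$. Thus $f_{u,w}(X)>\mu-0.1>1/5$ on the event in (2.6), and Markov's inequality proves the claim.

For (c), take $u=\sigma^2/(K\kappa)$. If $V<u$, then $d(X,B_u)<\sqrt{u/\kappa}$, so (2.6) applies.

It remains to prove (b). Only (2.5), (2.6) and the monotonicity of $B_u$ are used, so we may rescale to $\sigma=1$. For an integer $J\ge K$ put
$$F_J=\bigcup_{0<u\le1-J\kappa}\{x:\ u+\kappa\,d(x,B_u)^2<1\}.$$
Group the values of $u$ by the integer part $j$ of $(1-u)/\kappa$. Then $F_J$ is contained in the union of the sets $\{d(x,B_{1-j\kappa})<\sqrt{j+1}\}$ over $j\ge J$ with $j\kappa<1$. By (2.6), $P(d(X,B_{1-j\kappa})\le2\sqrt j)\le1/2$. Hence (2.2) gives
$$P(X\in F_J)\le\sum_{j\ge J}\Phi\big(\sqrt{j+1}-2\sqrt j\big)\le\sum_{j\ge J}\tfrac12e^{-j/3}\le2e^{-J/3}. \tag{2.7}$$

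Let $v\le1-K\kappa$ and suppose that $q=P(V<v)>0$. Since $\{V<v\}\subset F_K$, we have $q\le2e^{-K/3}<1/4$. Take $J=\lceil3\log(4/q)\rceil\ge K$ and $A=\{V<v\}\setminus F_J$. By (2.7), $P(X\in A)\ge q/2$.

For $x\in A$ there is $u$ with $u+\kappa d(x,B_u)^2<v$. As $x\notin F_J$, we have $u>1-J\kappa$, and so $d(x,B_u)<\sqrt J$. Therefore
$$V(z)<v+\kappa(2r\sqrt J+r^2)\qquad\text{whenever }d(z,A)<r .$$
Take $r=\Phi^{-1}(2q)-\Phi^{-1}(q/2)$. The elementary bound $\Phi'(\Phi^{-1}(t))\ge ct\sqrt{\log(1/t)}$ for $t\le1/2$ gives $r\le C/\sqrt J$. By (2.2) there is then an absolute $C'$ such that
$$P(V<v+C'\kappa)\ge2P(V<v)\qquad\text{for all }v\le1-K\kappa .$$
Iteration yields $P(V<1-K\kappa-iC'\kappa)\le2^{-i}P(V\le1)$ for $i=0,1,\dots$, and (b) follows by summation. $\square$

Next we turn such statistics into minimax estimators.

**Lemma 2.3.** *Let $V_j(X)\in[0,\infty)$ be finitely many statistics and put $W_j=\log(V_j/\sigma^2)$. Let $L_1\ge n^{-1/2}$, $L_{j+1}\ge2L_j$ and $M\ge1$. Suppose that, for all $j$ and all $(\theta,\sigma^2)$,*
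$$P(W_j<-L_j)\le M\,P(|W_j|\le L_j). \tag{2.8}$$
*There is an absolute $c_0>0$ such that, with $a=c_0/M$, the estimator*
$$\delta=\delta_0\Big\{1-\sum_j\frac{a}{nL_j}\,\frac1{1+(V_j/\delta_0)^{1/L_j}}\Big\} \tag{2.9}$$
*is minimax and satisfies $G\ge(c/M)\sum_jP(|W_j|\le L_j)/(nL_j^2)$ everywhere.*

*Proof.* Put $H(z)=1/(1+e^{-z})$, $A_j=a/(nL_j)$ and $z_j=(\log y-W_j)/L_j$. Then $\delta=\delta_0(1-\psi)$ with $\psi=\sum_jA_jH(z_j)$. By (2.1),
$$G=2E[y^2\,\partial\psi/\partial y]-E[y^2\psi^2]/R_0. \tag{2.10}$$
Here
$$y\,\frac{\partial\psi}{\partial y}=\sum_j\frac{A_j}{L_j}H'(z_j),\qquad \psi^2\le2\sum_jA_jH(z_j)\sum_{i\ge j}A_i\le4\sum_jA_j^2H(z_j).$$
Both $\log H$ and $\log H'$ are 1-Lipschitz, $1/L_j\le\sqrt n$, and $y$ is independent of $W_j$. Hence
$$E[y^2H(z_j)]\le E[y^2+y^{2+\sqrt n}]\;EH(-W_j/L_j)\le C\,EH(-W_j/L_j),$$
$$E[yH'(z_j)]\ge E[ye^{-\sqrt n|\log y|}]\;EH'(-W_j/L_j)\ge c\,EH'(-W_j/L_j).$$
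The constants are uniform in $n$ because $Ey^q\le e^{2q^2/n}$ for $q>0$ and $\sqrt n\log y$ converges in law.

We have $H\le(1+e)H'$ on $(-\infty,1]$ and $H'\ge c$ on $[-1,1]$. So (2.8) gives $EH(-W_j/L_j)\le CM\,EH'(-W_j/L_j)$. Substituting in (2.10) and using $1/R_0\le2n$, we obtain
$$G\ge(ca-CMa^2)\sum_j\frac{EH'(-W_j/L_j)}{nL_j^2}.$$
The assertion follows for small $c_0$. $\square$

We can now prove the main theorem. Its converse part starts from the differential inequality method of Hodges and Lehmann (1951).

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for all $n,p\ge1$ and every region $\Omega$,*
$$c\,\frac{k(\Omega)}{n+k(\Omega)}\le\Gamma_n(\Omega)\le C\Big(\frac{k(\Omega)}{n+k(\Omega)}\Big)^{1/5}.$$
*For any finite nested family of regions, one minimax estimator attains the lower bound on all of them, with the same $c$.*

*Proof.* *Lower bound.* Let $\varepsilon(\Omega)<\varepsilon<\infty$. We first find $V$ satisfying (2.8) with an absolute $M$ and some $L\le C\varepsilon$. Apply Lemma 2.2 with $K=7$.

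If $h\le1/4$, then $h\le C\varepsilon$, and (b) gives $P(V<(1-2h)\sigma^2)\le P(V\le\sigma^2)/4$. Since $e^{-4h}\le1-2h$, condition (2.8) holds with $L=4h$.

If $h>1/4$, then $\varepsilon\ge c$, and we apply the lemma with $\max(\varepsilon,1)$ in place of $\varepsilon$. Part (c) and (2.4), with $D=\sqrt{V/\kappa}$, give
$$P\big(V<\sigma^2/(7\kappa)\big)\le C\,P\big(\sigma^2/(7\kappa)\le V<4\kappa\sigma^2\big).$$
So (2.8) holds with $L=\log(7\kappa)\le C\varepsilon$.

Condition (2.8) persists when $L$ is increased, so in both cases we may take $L=C_1\varepsilon$ with an absolute $C_1\ge1$. On $\Omega$, part (a) gives
$$1/2\le P(W\le0)\le(1+M)P(|W|\le L).$$

Now take a finite nested family and discard the members with $k=0$. Put $\varepsilon_j=2^j/\sqrt n$, and give each member the least index $j\ge0$ with $\varepsilon(\Omega)<\varepsilon_j$. For each index that occurs, construct $V_j$ as above from the largest member with that index, with $L_j=C_1\varepsilon_j$. By Lemma 2.3 the estimator (2.9) is minimax. On a member $\Omega$ of index $j$ its gain is at least $c/(n\varepsilon_j^2)$, and $n\varepsilon_j^2\le\max\{1,4n/k(\Omega)\}$.

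*Upper bound.* Let $\delta$ be minimax with $G\ge\gamma>0$ on $\Omega$. We shall construct a confidence bound from $\delta$. Define
$$Q(x,v)=\frac{E(\delta(x,S)-\delta_0)^2}{v^2R_0}\in[0,\infty],\qquad S\sim v\chi^2_n .$$

Fix any $(\theta,\sigma^2)$. Let $X\sim N_p(\theta,\sigma^2I_p)$, but let $S\sim e^t\chi^2_n$ with $t<t_1=\log\sigma^2$. This law is a mixture over the mean of laws in the model with variance $e^t$. Hence $E(\delta e^{-t}-1)^2\le R_0$. Put $y=\delta_0e^{-t}$, $g=(\delta_0-\delta)e^{-t}$ and $b(t)=Eg$. Differentiation in the exponential family gives $b'=E[(y-1)g]/R_0$, so that
$$b^2\le Eg^2=R_0\,EQ(X,e^t)\le2E[(y-1)g]=2R_0b'.$$
Thus $b$ is nondecreasing, and $(1/b)'\le-1/(2R_0)$ wherever $b\ne0$. Integrating towards $-\infty$ excludes $b(t)<0$. Integrating towards $t_1$ gives $b(t)\le2R_0/(t_1-t)$. Consequently
$$E_{\theta,\sigma^2}\int_0^vQ(X,u)\frac{du}u\le2b(\log v)\le\frac8{n\log(\sigma^2/v)},\qquad v<\sigma^2. \tag{2.11}$$

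Next, $v^{n/2+2}Q(x,v)$ is the Laplace transform of a nonnegative function, evaluated at $1/v$. By the Cauchy–Schwarz inequality, for $0\le r\le1/(2\sqrt n)$,
$$Q\Big(x,\frac v{1+r}\Big)+Q\Big(x,\frac v{1-r}\Big)\ge2(1-r^2)^{n/4+1}Q(x,v)\ge Q(x,v).$$
Integrating over this range of $r$, we get
$$T_v(x):=\min\Big\{1,\ 3\sqrt n\int_0^{ve^{1/\sqrt n}}Q(x,u)\frac{du}u\Big\}\ \ge\ \min\{1,Q(x,v)\}.$$
At $(\theta,v)\in\Omega$, the conditional gain given $X$ is at most $2\sqrt Q-Q\le2\sqrt{T_v}$, again by the Cauchy–Schwarz inequality. Hence $E_{\theta,v}T_v\ge\gamma^2/4$. As $T_v$ is nondecreasing in $v$, Lemma 2.1 applies with $m=\gamma^2/4$ and $K=5$. With its $\mu$ and $B_u$, put
$$\ell=\frac{1+240/\mu}{\sqrt n},\qquad U(x)=e^{82\ell}\inf\{u:x\in B_u\}.$$
On $\Omega$ we have $P(U\le e^{82\ell}\sigma^2)\ge15/16$.

For arbitrary $(\theta,\sigma^2)$, take $u=\sigma^2e^{-81\ell}$ and $w\in2^{\mathbb Z}\cap[40u,80u)$. Then $\sigma^2-u\ge81u(e^\ell-1)$, so $\sigma^2+w\ge e^\ell(u+w)$. By (2.11),
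$$E_{\theta,\sigma^2}f_{u,w}(X)=E_{\theta,\sigma^2+w}T_{u+w}(X)\le\frac{24}{\sqrt n\,\ell-1}=\frac\mu{10}.$$
Therefore $P(U\le\sigma^2)\le P(X\in B_u)\le1/10$. We have shown that $\varepsilon(\Omega)\le82\ell\le Cn^{-1/2}\gamma^{-5/2}$, that is, $\gamma^5\le Ck/n$. Since $\gamma\le1$, the upper bound follows. $\square$

We turn to the sharp value for large $k/n$. Consider estimating $\tau$ from $S\sim\tau\chi^2_n$ alone, when it is known that $\tau\le1$. For a rule $\beta(S)$ let $\rho_\beta(\tau)=E_\tau(\beta(S)/\tau-1)^2$, and define
$$\Gamma_n^*=\sup\{1-\rho_\beta(1)/R_0:\ \rho_\beta(\tau)\le R_0\text{ for all }0<\tau\le1\}.$$
This number depends only on $n$. The rule $\beta=\min(\delta_0,1)$ shows that
$$\Gamma_n^*\ge E\{\chi^2_n/(n+2)-1\}_+^2/R_0 .$$
The right side is positive and tends to $1/2$ as $n\to\infty$.

**Theorem 2.2.** *In every dimension, every minimax estimator satisfies $G\le\Gamma_n^*$ at every parameter value. For every region with $k=k(\Omega)\ge2n$,*
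$$\Gamma_n^*-C\sqrt{n/k}\,\log(k/n)\le\Gamma_n(\Omega)\le\Gamma_n^* .$$

*Proof.* Let $\delta$ be minimax, fix $(\theta,\sigma^2)$, and put $\beta(z)=E_{\theta,\sigma^2}\delta(X,\sigma^2z)/\sigma^2$. The mixture argument leading to (2.11) and Jensen's inequality give $\rho_\beta(\tau)\le R_0$ for $\tau\le1$, and $\rho_\beta(1)\le R(\theta,\sigma^2,\delta)$. This proves the upper bounds.

Conversely, let $\rho_\beta\le R_0$ on $(0,1]$ and $\rho_\beta(1)=(1-\gamma)R_0$. For a continuous family with monotone likelihood ratio and weighted squared error loss, every rule is matched or improved at all parameter values by a nondecreasing rule (Karlin and Rubin 1956). Truncation to $[0,1]$ does not increase the risk either. So we may assume that $\beta$ is nondecreasing with values in $[0,1]$.

Take $V$ from Lemma 2.2 with $\varepsilon=2/\sqrt k$ and $K=7+\lceil\log_2(k/n)\rceil$. Then
$$\eta:=h/\sqrt{R_0}\le C\sqrt{n/k}\,\log(k/n).$$
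Put $\delta=V\beta(S/V)$, with $\delta=0$ when $V=0$. Given $X$ with $V>\sigma^2$, its conditional risk is $\rho_\beta(\sigma^2/V)\le R_0$. If $V\le\sigma^2$, monotonicity gives
$$0\le1-\delta/\sigma^2\le(1-V/\sigma^2)+\{1-\beta(S/\sigma^2)\}.$$
By Lemma 2.2(b) and Minkowski's inequality, the conditional risk given $V\le\sigma^2$ is at most $R_0(\eta+\sqrt{1-\gamma})^2$. If $\gamma\ge3\eta$, it follows that
$$G\ge(\gamma-3\eta)P(V\le\sigma^2)\ge0\qquad\text{everywhere}.$$
Lemma 2.2(a) then gives $\Gamma_n(\Omega)\ge\gamma-3\eta-n/k$. This inequality is trivial if $\gamma<3\eta$. Letting $\gamma\to\Gamma_n^*$ finishes the proof. $\square$

The strict gain of $\beta$ at the boundary $\tau=1$ pays for the error in $V$. It is the counterpart of the gain at $\theta=0$ sought by Maruyama (1998). For $\beta=\min(\delta_0,1)$, the proof shows that the Stein-type estimator $\min(\delta_0,V)$ is exactly minimax once $k\ge Cn$.

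Now we apply these results. A set $\Theta\subset\mathbb R^p$ is called *porous* if, for some $\eta\in(0,1]$, every ball of every radius $r>0$ contains a ball of radius $\eta r$ that misses $\Theta$. On the line, the Cantor set and $\{2^j:j\in\mathbb Z\}$ are porous, while $\mathbb Z$ and $\{1,1/2,1/3,\dots\}$ are not.

**Proposition 2.1.** *For all $n,p\ge1$ and nonempty $\Theta\subset\mathbb R^p$, we have $\Gamma_n(\Theta)>0$ if and only if $\Theta$ is porous. In that case a uniform gain is achieved by (2.9) with the single statistic $V=d(X,\Theta)^2$, and with $a,L$ depending only on $p,\eta$.*

*Proof.* Let $\Theta$ be porous. The ball with centre $\theta$ and radius $\sigma$ contains a ball of radius $\eta\sigma$ missing $\Theta$. With probability at least some $\pi_0(p,\eta)>0$, $X$ falls in the concentric ball of radius $\eta\sigma/2$. On this event $d(X,\Theta)\ge\eta\sigma/2$, and also $d(X,\Theta)\le\sigma$ if $\theta\in\Theta$. By (2.4), condition (2.8) holds with $L=2\log(2/\eta)$ and $M=M(p,\eta)$. Moreover $P(|W|\le L)\ge\pi_0$ for $\theta\in\Theta$, so Lemma 2.3 applies.

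If $\Theta$ is not porous, then for every $\eta<1/2$ there are $x$ and $r$ such that $d(z,\Theta)\le\eta r$ whenever $\|z-x\|\le r/2$. Suppose that (1.1) holds with a finite $\varepsilon$. Put $\sigma=r\sqrt\eta$ and let $\theta'\sim N_p(x,(e^\varepsilon-1)\sigma^2I_p)$ be independent of $\xi$. Choose $\theta\in\Theta$ measurably with $\|\theta-\theta'\|\le d(\theta',\Theta)+\eta r$. The total variation distance between the laws of $\theta+\sigma\xi$ and $\theta'+\sigma\xi\sim N_p(x,e^\varepsilon\sigma^2I_p)$ is at most
$$P(\|\theta'-x\|>r/2)+2\sqrt\eta,$$
which tends to $0$ with $\eta$. But the event $\{U\le e^\varepsilon\sigma^2\}$ has probability at least $0.9$ under the first law and at most $0.1$ under the second. Hence $k(\Theta)=0$, and $\Gamma_n(\Theta)=0$ by Theorem 2.1. $\square$

Let $\Theta_s$ be the set of vectors with at most $s$ nonzero coordinates, and put
$$k_s=\Big\{\frac{p\log(e+s/\sqrt p)}{\sqrt p+s}\Big\}^2 .$$
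For $s$ up to a small constant multiple of $p$, Comminges et al. (2021) showed that $k_s^{-1/2}$ is the minimax rate of relative error for estimating $\sigma^2$ from $X$ when $\theta\in\Theta_s$ is *known*. We borrow their use of the empirical characteristic function with a pilot scale. Here, however, the estimator must never be worse than $\delta_0$, even when sparsity fails.

**Theorem 2.3.** *For all $n,p\ge1$ and integers $0\le s\le p/10$,*
$$c\,\frac{k_s}{n+k_s}\le\Gamma_n(\Theta_s)\le C\,\frac{k_s}{n+k_s}.$$
*One minimax estimator attains the lower bound for all these $s$ simultaneously.*

*Proof.* *Lower bound.* By Theorem 2.1 it suffices to show that $k(\Theta_s)\ge ck_s$. Each $\Theta_s$ is a finite union of proper subspaces and hence porous, so $k(\Theta_s)>0$ by Proposition 2.1 and Theorem 2.1. We may therefore assume that $p$ exceeds a large absolute constant.

Let $\hat\sigma$ be a median of $|X_i|$, $i\le p/2$. Put $\lambda^2=\log(e+s/\sqrt p)$ and $\omega=\lambda/(4\hat\sigma)$. Let $T$ be the average of $\cos(\omega X_i)$ over $i>p/2$, and define
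$$U=-2\omega^{-2}\log\,(T-10/\sqrt p)_+\in(0,\infty].$$
Given $\omega$, the mean of $T$ is at most $e^{-\omega^2\sigma^2/2}$ for every $\theta$, and its variance is at most $2/p$. Thus $|T-E(T\mid\omega)|<10/\sqrt p$ with probability at least $0.98$, and on this event $U>\sigma^2$.

If $\theta\in\Theta_s$, the conditional mean is at least $(1-4s/p)e^{-\omega^2\sigma^2/2}$. Chebyshev's inequality also gives $\sigma/4\le\hat\sigma\le2\sigma$, and hence $\lambda/8\le\omega\sigma\le\lambda$, with probability at least $0.98$. On the two events together,
$$T-10/\sqrt p\ge(1-\zeta)e^{-\omega^2\sigma^2/2},\qquad\zeta=4s/p+20e^{\lambda^2/2}/\sqrt p .$$
For large $p$ we have $\zeta\le1/2$ and $\zeta\le C(\sqrt p+s)/p$. So $U/\sigma^2\le1+256\zeta/\lambda^2\le1+Ck_s^{-1/2}$, as required.

*Upper bound.* It suffices to show that $\Gamma_n(\Theta_s)\le Ck_s/n$. When $\theta=0$ is known, the minimax risk is $2/(n+p+2)$. Hence $\Gamma_n(\Theta_s)\le p/(n+p+2)$, which settles the case $s\le2\sqrt p$.

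For $s>2\sqrt p$ put
$$N=\lceil\log_2(s^2/p)\rceil,\qquad b=\sqrt N/4,\qquad r=s/(32Np)\le1/2 .$$
For a polynomial $q$ of degree at most $N$, Bernstein's inequality for the trigonometric polynomial $q(b\sin t)$ gives $|q''(0)|\le16N\max_{[-b,b]}|q|$. By the Hahn–Banach theorem there is a signed measure $\nu$ on $[-b,b]$, of total variation at most $8N$, with $\int q\,d\nu=q''(0)/2$ for all such $q$.

Given $\sigma^2=v\in[1-r,1]$, let the $\theta_i$ be independent with the compound Poisson law $\Pi_v$ whose Lévy measure is $r|\nu|+(1-v)\nu\ge0$. This measure has mass at most $s/(2p)$, so $P(\theta\in\Theta_s)\ge1/2$.

Let $\varphi_v$ be the $N(0,v)$ density. Then $X_i$ has density $\Pi_v*\varphi_v$. Since $\nu$ has total mass zero, Fourier transformation gives
$$\partial_v(\Pi_v*\varphi_v)=\Pi_v*(\varphi_v''/2-\nu*\varphi_v).$$
By the Cauchy–Schwarz inequality and the Hermite expansion of $(\nu*\varphi_v)/\varphi_v$, the Fisher information about $v$ in $X_i$ is at most
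$$\int\frac{(\varphi_v''/2-\nu*\varphi_v)^2}{\varphi_v}=\sum_{j>N}\frac{(\int z^j\,d\nu)^2}{v^jj!}\le64N^2\sum_{j>N}(e/8)^j\le C2^{-N}\le\frac{Cp}{s^2}.$$

We finish with the van Trees argument (see Gill and Levit 1995). Give $t=\log v$ a squared cosine density on $[\log(1-r),0]$ that vanishes at the endpoints. Its Fisher information is at most $C/r^2$. Let $\Lambda$ be the derivative in $t$ of the log joint density of $(X,S,t)$. Then $E\Lambda=0$ and $E\Lambda^2=n/2+J$, where
$$0\le J\le C/r^2+Cp^2/s^2\le Ck_s .$$
Truncating an estimator $\delta$ to $[1-r,1]$ does not increase its Bayes risk. For the truncated estimator, integration by parts gives $E[(\delta e^{-t}-1)(\Lambda-1)]=1$. So every Bayes risk is at least $1/(1+n/2+J)$, and the prior average of $G$ is at most $2J/n$. For a minimax estimator with $G\ge\gamma$ on $\Theta_s$, this average is at least $\gamma/2$. Hence $\gamma\le Ck_s/n$. $\square$

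For example, if $n$ and $p$ are of the same order and $s\le p/10$, a fixed fraction of the risk can be saved on $\Theta_s$ exactly when $s=O(\sqrt p)$.

**Remark 2.1** Lower bounds for $k$ are often easy to obtain. Let $\Theta$ be a union of $N$ affine subspaces of dimension at most $s$, and put $\rho=p^{-1/2}+(s+\log N)/p$. For every $\theta$,
$$d(\theta+\sigma\xi,\Theta)^2/\sigma^2\ge\|\xi\|^2-\max_i\|P_i\xi\|^2,$$
where $P_i$ projects on the span, of dimension at most $s+1$, of the $i$th subspace translated by $-\theta$. For $\theta\in\Theta$ the left side is at most $\|\xi\|^2$. So if $\rho\le c$, chi square tail bounds show that $U=d(X,\Theta)^2/\{p(1-C\rho)\}$ gives $k(\Theta)\ge c\rho^{-2}$. By Theorem 2.2, the full gain $\Gamma_n^*-o(1)$ is available on all $N$ submodels at once whenever $\sqrt n\,\rho\to0$.

Similarly, let $\Omega=\{\max_i|\theta_i|\le M\sigma\}$, with $p\to\infty$ and $M=o(\sqrt{\log p})$. Every fixed quantile of $\max_i|\xi_i|$ is asymptotic to $\sqrt{2\log p}$, so a multiple of $\max_iX_i^2$ shows that $k\to\infty$. For fixed $n$, the gain $\Gamma_n^*-o(1)$ is thus attained on the whole cube, although $\|\theta\|^2/(p\sigma^2)$ may be unbounded there.

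**Remark 2.2** The exponent $1/5$ in Theorem 2.1 cannot be replaced by any number above $1/2$. Take $\Omega=\{\|\theta\|^2=p,\ \sigma^2\ge1\}$, with $p\ge100n$ large.

If $\theta$ is uniform on this sphere and $\sigma^2=1$, then $X$ is spherically symmetric and $\|X\|^2$ has mean $2p$ and variance $6p$. By the local central limit theorem, the total variation distance between the law of $X$ and $N_p(0,2I_p)$ tends to that between $N(0,6)$ and $N(0,8)$, which is less than $0.8$. Hence $\varepsilon(\Omega)\ge\log2$ and $k\le C$.

On the other hand, $V=\|X\|^2/p$ satisfies (2.8) with $L=1$ and an absolute $M$, by (2.4) with $D=\|X\|$ and $r=\sqrt{p/e}$. Put $V'=\max(V-1,V/2)$ and
$$\psi=\frac an\big\{H(\log(\delta_0/V))+H(\sqrt n\log(\delta_0/V'))\big\}.$$
The second term is at most three times the first. For small $a$, formula (2.10) and the estimates following it show that $\delta_0(1-\psi)$ has, everywhere,
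$$G\ge cn^{-1/2}P\big(|\log(V'/\sigma^2)|\le n^{-1/2}\big).$$
On $\Omega$ we have $|V'-\sigma^2|\le|V-1-\sigma^2|$ and $E(V-1-\sigma^2)^2\le6\sigma^4/p$, so this probability is at least $3/4$. Thus $\Gamma_n(\Omega)\ge cn^{-1/2}$.

**Remark 2.3** All the lower bounds are also attained by admissible minimax estimators. The estimators whose risk nowhere exceeds that of a given minimax estimator form a closed convex subset of $L^2(P_{0,1})$, by Fatou's lemma. Its unique element of least risk at $(\theta,\sigma^2)=(0,1)$ is admissible. We have not optimized the constants, and the general statistic (2.5) may be expensive to compute.

**Remark 2.4** Under the entropy loss $\delta/\sigma^2-\log(\delta/\sigma^2)-1$, take $\delta_0=S/n$, whose risk is of order $1/n$. For $0\le\psi\le1/2$, the estimator $\delta_0(1-\psi)$ reduces the risk by
$$E[y\psi+\log(1-\psi)]\ge(2/n)E[y\,\partial\psi/\partial y]-E\psi^2 .$$
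This replaces (2.10) in the proof of Lemma 2.3. Hence the lower bounds in Theorems 2.1 and 2.3 and the sufficiency part of Proposition 2.1 hold for this loss as well.
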